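\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{assm}{Assumption}

\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\adm}{adm}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\nb}{nb}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{The Generic Actuator Security Index Is Fixed-Parameter Tractable on Minor-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generic security index of an actuator is the least number of components that must be compromised to attack it without any trace at the output, for almost all values of the system parameters. With $P$ vulnerable components, the known graph-theoretic conditions examine $\binom{P-1}{p-1}$ sets to decide whether the index is at most $p$. First, we give conditions, valid for every network topology, that require only $O(4^pP^{\lfloor (p-1)/2\rfloor})$ maximum-flow computations. Second, we give a randomized algorithm with one-sided error and running time $(ph)^{O(p)}n^{O(1)}$, where $n$ is the number of vertices of the network and $h$ is the order of its largest complete minor. A deterministic variant has a larger dependence on $p$. The index is therefore fixed-parameter tractable on directed planar networks, and on all directed networks that exclude a fixed minor. For symmetric patterns with dedicated actuators, it suffices to exclude a topological minor. Finally, we show that neither exclusion can be dropped unless $\mathrm{FPT}=\mathrm{W}[1]$.
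\end{abstract}

\section{Introduction}

Attacks on networked control systems have prompted work on detection \cite{pasqualetti}, on resilient estimation \cite{fawzi}, and on measures of vulnerability that tell an operator which components to protect first \cite{sandberg}. This paper concerns one such measure, the actuator security index.

The index $\delta(i)$ counts the components that an attacker needs in order to use actuator $i$ in a perfectly undetectable attack \cite{weerakkody}. Milo\v{s}evi\'c \emph{et al.}\ \cite{milosevic} introduced it, proved that it is NP-hard to compute from numerical system matrices, and bounded it from above by a minimum cut. Gracy, Milo\v{s}evi\'c and Sandberg \cite{gracy} showed that in a structured system $\delta(i)$ takes one value $\delta_s(i)$ for almost all parameters, and they characterized this value by linkings. To certify $\delta_s(i)>p$, their conditions inspect all $\binom{P-1}{p-1}$ sets of $p$ vulnerable components that contain $i$. They left efficient computation open. The journal version \cite{gracy2} adds bounds that hold for all nonzero parameters, and a data-driven index is studied in \cite{datadriven}. To our knowledge, exhaustive search has remained the best exact method for $\delta_s(i)$ in directed networks.

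In matroid terms, $\delta_s(i)$ is the size of a shortest circuit through an element of a gammoid. Short circuits are hard to find already in transversal matroids \cite{mccormick,gaspers,panolan}, so a polynomial algorithm for all networks should not be expected. We ask how much of the search can be avoided, and our contributions are threefold.

First, we strengthen the conditions of \cite{gracy} for arbitrary topologies. Sets of at most $\lceil p/2\rceil$ components suffice, which halves the exponent of $P$ (Theorem~\ref{thm:half}).

Second, and this is our main result, we decide whether $\delta_s(i)\le p$ in randomized time $(p\eta)^{O(p)}n^{O(1)}$, and in deterministic time $f(p)\eta^{O(p)}n^{O(1)}$ for a computable function $f$ (Theorem~\ref{thm:main}). Here $\eta$ is the order of the largest complete minor of the network, or of the largest complete topological minor when the state pattern is symmetric and the actuators are dedicated. A directed planar network has $\eta\le4$. For such networks the degree of the polynomial no longer grows with $p$.

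Third, we show that these structural restrictions are the right ones (Theorem~\ref{thm:limits}). For dedicated actuators and sensors, and unless $\mathrm{FPT}=\mathrm{W}[1]$, they describe exactly the tractable classes of state graphs among those closed under topological minors. Under the Exponential Time Hypothesis (ETH), the exponent of $\eta$ in the deterministic bound is optimal up to a factor of order $\log p$.

Several of our tools come from parameterized algorithms. These are important separators \cite{marx06,chen}, closest sets \cite{kratsch}, shadow removal \cite{marxrazgon} in the sharpened form of Chu \emph{et al.}\ \cite{chu}, generalized colouring numbers \cite{dvorak,grohe,heuvel}, representative families \cite{marx09,fomin}, and colour coding \cite{alon,naor}. The main new step is Proposition~\ref{prop:sparse}: the small separators that remain after shadow removal form a sparse undirected graph, even when the network is directed. Proposition~\ref{prop:rules} then assembles an optimal attack from local pieces of that graph.

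For symmetric patterns with dedicated actuators, fixed-parameter tractability without our explicit bound can also be obtained from the model-checking theorem for separator logic \cite{pilipczuk}. A related logic is tractable on minor-free classes \cite{maehlmann}. We do not know how to derive the directed case from either result.

Section~\ref{sect:problem} states the problem and Section~\ref{sect:prelim} collects the background. The results are proved in Section~\ref{sect:main}, and Section~\ref{sect:conclusion} lists what remains open.

\subsection*{Notations}
We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$. The complete graph on $\ell$ vertices is $\mathsf{K}_\ell$. The length of a path is its number of edges, and may be zero. All constants hidden in $O(\cdot)$ are absolute. A problem with parameter $p$ is \emph{fixed-parameter tractable} (FPT) if it can be solved deterministically in time $f(p)n^{O(1)}$ for a computable $f$.

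\section{Problem Formulation}\label{sect:problem}

\subsection{Plant and Attacker Model}
We use the model of \cite{milosevic,gracy}. By linearity, the nominal input and the initial state may be set to zero, which leaves
\begin{equation}\label{eq:model}
\begin{aligned}
x(t+1)&=Wx(t)+B_aa(t),\qquad x(0)=0,\\
y(t)&=Cx(t)+D_aa(t),
\end{aligned}
\end{equation}
with $x(t)\in\mathbb{R}^N$, $y(t)\in\mathbb{R}^M$ and $a(t)\in\mathbb{R}^P$. The entries of $a$ are indexed by the set $\I$ of actuators and unprotected sensors. An actuator has a zero column in $D_a$. An unprotected sensor has a zero column in $B_a$, and its column in $D_a$ has one nonzero entry, in the row of that sensor.

A nonzero attack is \emph{perfectly undetectable} if $y\equiv0$. The index $\delta(i)$ is the least number of entries that are not identically zero in such an attack with $a^{(i)}\not\equiv0$. It is $+\infty$ if there is no such attack.

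\subsection{Structured System and Graphical Representation}
Each entry of $W,B_a,C,D_a$ is either a fixed zero or an independent free parameter. The directed graph $\G$ has vertex set $\V=\I\cup X\cup Y$, where $X$ and $Y$ represent the states and the outputs, and $n=|\V|$. Each free entry gives an arc from the vertex of its column to the vertex of its row. Thus no arc enters $\I$ and no arc leaves $Y$. Self-loops are allowed, but they lie on no path and we ignore them. We keep the standing assumption of \cite{gracy}.

\begin{assm}\label{assm}
Every vertex of $\G$ has a path to $Y$.
\end{assm}

Now forget the directions of the arcs. Let $h$ be the largest $\ell$ such that the resulting graph has $\mathsf{K}_\ell$ as a minor, and let $\tau$ be the largest $\ell$ such that it contains a subdivision of $\mathsf{K}_\ell$. Then $2\le\tau\le h\le n$. Planar graphs have $h\le4$, and graphs of maximum degree $\Delta$ have $\tau\le\Delta+1$.

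\begin{defn}\label{defn:eta}
The system is \emph{reciprocal} if the zero pattern of $W$ is symmetric and every actuator is dedicated, that is, acts on exactly one state. We set $\eta=\tau$ for reciprocal systems and $\eta=h$ for all others.~$\blacksquare$
\end{defn}

\subsection{Problem Statement}
Given $\G$, a component $i\in\I$ and an integer $2\le p\le P$, we wish to decide whether $\delta_s(i)\le p$, and if so to find a smallest attack set. We address three questions.
\begin{enumerate}[label=(\roman*)]
\item\label{q1} Can this be done by examining sets with far fewer than $p$ components?
\item\label{q2} For which networks is the problem FPT in $p$?
\item\label{q3} Are the restrictions on the network necessary?
\end{enumerate}

\section{Preliminaries}\label{sect:prelim}

\subsection{Linkings and Generic Ranks}
For $S\subseteq\I$, let $\rho(S)$ be the largest number of vertex-disjoint paths from $S$ to $Y$. Call $A\subseteq\I$ \emph{feasible} if $i\in A$ and $\rho(A-i)=\rho(A)$.

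\begin{lem}\label{lem:known}
\begin{enumerate}[label=(\alph*)]
\item \cite{woude} The columns of $C(\zeta I-W)^{-1}B_a+D_a$ indexed by $S$ have rank $\rho(S)$ over the field of rational functions in $\zeta$ and the free parameters.
\item \cite[Theorems 1 and 2]{gracy} For almost all parameter values, $\delta(i)$ equals $\delta_s(i):=\min\{|A|:A\text{ feasible}\}$.~$\blacksquare$
\end{enumerate}
\end{lem}

By (a), $A$ is feasible exactly when column $i$ is spanned by the columns in $A-i$. Hence $\delta_s(i)<\infty$ if and only if $\I$ is feasible, which can be tested by maximum flow. Call $A$ a \emph{circuit} if $\rho(A)=\rho(A-c)=|A|-1$ for all $c\in A$. By elementary linear algebra, a smallest feasible set is a circuit, and every $S$ with $\rho(S)<|S|$ contains a circuit. By Assumption~\ref{assm}, circuits have at least two elements.

\subsection{Graph Vocabulary}
The \emph{shadow} $\sh(Z)$ of $Z\subseteq\V$ is the set of vertices $v$ such that every path from $v$ to $Y$ meets $Z$. It contains $Z$. Menger's theorem reads
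\begin{equation}\label{eq:menger}
\rho(S)=\min\{|Z|:S\subseteq\sh(Z)\}.
\end{equation}
Let $Z[v]$ be the set of $z\in Z$ for which some path from $v$ to $z$ meets $Z$ only in $z$, and put $Z[F]=\bigcup_{v\in F}Z[v]$. A set $Z$ is \emph{closest} if $K=Z$ is the only set with $Z\subseteq\sh(K)$ and $|K|\le|Z|$. We use the following facts.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item\label{s1} If $Z\subseteq\sh(K)$, then $\sh(Z)\subseteq\sh(K)$.
\item\label{s2} If $v\in\sh(Z)\setminus Z$, then $v\notin Y$ and all out-neighbours of $v$ lie in $\sh(Z)$.
\item\label{s3} If $v\in\sh(Z)$, then $v\in\sh(Z[v])$.
\item\label{s4} If $Z$ is closest, then $z\notin\sh(Z-z)$ for all $z\in Z$, and every subset of $Z$ is closest.
\end{enumerate}
Only the last assertion needs an argument. Let $Z'\subseteq Z$, $Z'\subseteq\sh(K)$ and $|K|\le|Z'|$. The set $(Z\setminus Z')\cup K$ has at most $|Z|$ elements and its shadow contains $Z$. It therefore equals $Z$, which gives $K=Z'$.

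For $R\subseteq\V\setminus Y$, let $\partial R$ be the set of out-neighbours of $R$ outside $R$. Then $R\cup\partial R\subseteq\sh(\partial R)$. For nonempty $F\subseteq\V$, put
\[
\lambda(F)=\min\{|\partial R|:F\subseteq R\subseteq\V\setminus Y\},
\]
with $\lambda(F)=\infty$ if $F$ meets $Y$. Assumption~\ref{assm} gives $\lambda(F)\ge1$. The function $|\partial R|$ is submodular, so for finite $\lambda(F)$ there is a unique largest minimizer $R_F$. We write $\cut(F)=\partial R_F$. This is the minimum vertex cut farthest from $F$, and one maximum-flow computation finds it. Note that $F\subseteq\sh(\cut(F))\setminus\cut(F)$.

The next two lemmas are standard facts on important separators \cite{marx06,chen}. We prove them in the form needed here.

\begin{lem}\label{lem:push}
\begin{enumerate}[label=(\alph*)]
\item If $v\in\cut(F)$, then $\lambda(F+v)>\lambda(F)$.
\item If $Z$ is closest and $\emptyset\ne F\subseteq\sh(Z)\setminus Z$, then $\lambda(F)\le|Z|$ and $\cut(F)\subseteq\sh(Z)$.~$\blacksquare$
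\end{enumerate}
\end{lem}
\textit{Proof:} (a) Otherwise some minimizer for $F$ would contain $v\notin R_F$.

(b) Let $R=\sh(Z)\setminus Z$. By \ref{s2}, $R$ avoids $Y$ and $\partial R\subseteq Z$, so $\lambda(F)\le|Z|$. Put $R'=R\cup R_F$. Since $R\cap R_F\supseteq F$, we have $|\partial(R\cap R_F)|\ge|\partial R_F|$, and submodularity yields $|\partial R'|\le|\partial R|$. Both $\partial R$ and $\cut(F)$ lie in $R'\cup\partial R'\subseteq\sh(\partial R')$. By \ref{s4}, $\partial R$ is closest. Hence $\partial R'=\partial R\subseteq Z$, and so $\cut(F)\subseteq\sh(Z)$.~$\square$

\begin{lem}\label{lem:list}
Let $F_0\ne\emptyset$ and $k\ge1$. With $O(4^k)$ maximum-flow computations one can build a list $\LL_k(F_0)$ of at most $4^k$ sets $K$, each with $|K|\le k$ and $F_0\subseteq\sh(K)$. The list contains $Z[F_0]$ for every closest $Z$ with $|Z|\le k$ and $F_0\subseteq\sh(Z)\setminus Z$.~$\blacksquare$
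\end{lem}
\textit{Proof:} Build a binary tree of pairs $(F,D)$ with root $(F_0,\emptyset)$. Discard a pair if $\lambda(F)>k$ or $|D|>k$. Otherwise, if $\cut(F)\subseteq D$, output $\cut(F)$. In the remaining case choose $v\in\cut(F)\setminus D$ and create the children $(F+v,D)$ and $(F,D+v)$. The quantity $\lambda(F)+|D|$ is positive, increases at each step, and is at most $2k$ at every inner node. The depth is therefore at most $2k$.

Let $Z$ be as stated. By \ref{s3} and \ref{s4}, we may replace $Z$ by $Z[F_0]$ and so assume $Z=Z[F_0]$. Follow the branch that adds $v$ to $D$ exactly when $v\in Z$. By Lemma~\ref{lem:push}(b), it maintains $D\subseteq Z$ and $F\subseteq\sh(Z)\setminus Z$, and it is never discarded. It thus outputs some $K\subseteq Z$. For each $z\in Z$ there are paths from $F_0$ to $z$ and, by \ref{s4}, from $z$ to $Y$ that avoid $Z-z$. Since $F_0\subseteq\sh(K)$, this forces $z\in K$. Hence $K=Z$.~$\square$

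The following is a version of the shadow removal step of Chu \emph{et al.}\ \cite{chu}, which refines that of Marx and Razgon \cite{marxrazgon}.

\begin{lem}\label{lem:shadow}
Given $k\ge1$ and $T\subseteq\V$, one can compute in polynomial time a set $E=E(T,k)$ with $Y\subseteq E\subseteq\V$, in such a way that the following holds. For every closest $Z$ with $|Z|\le k$ there is a set $Z^\circ\subseteq\V\setminus Z$ with $|Z^\circ|\le k^2$ such that
\begin{equation}\label{eq:good}
E\cap\sh(Z)=Z
\end{equation}
whenever $Z\subseteq T$ and $T\cap Z^\circ=\emptyset$.~$\blacksquare$
\end{lem}
\textit{Proof:} Number the vertices. For each $v$, start with $F=\{v\}$ and repeat the following. If $\lambda(F)>k$, put $v$ in $E$ and stop. Otherwise, if $\cut(F)\subseteq T$, leave $v$ out of $E$ and stop. Otherwise add the lowest-numbered vertex of $\cut(F)\setminus T$ to $F$. By Lemma~\ref{lem:push}(a), at most $k$ vertices are added. Clearly $Y\subseteq E$.

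Let $Z\subseteq T$ and $v\in\sh(Z)\setminus Z$. By Lemma~\ref{lem:push}(b), the run for $v$ maintains $F\subseteq\sh(Z)\setminus Z$ and $\lambda(F)\le k$. So $v\notin E$.

Next consider the run for $z\in Z$ when $T=Z$. It cannot stop with $\cut(F)\subseteq Z$, since then $z\in\sh(Z-z)$. So it puts $z$ in $E$. Let $Z^\circ$ consist of the vertices added in these $|Z|$ runs. For any $T\supseteq Z$ that avoids $Z^\circ$, these runs make the same choices. Hence $Z\subseteq E$.~$\square$

\subsection{Orderings of Sparse Graphs}
Consider an undirected graph $H$ with a linear order on its vertices. A vertex $w$ is \emph{strongly $r$-reachable} from $v$ if $w=v$, or if $w$ precedes $v$ and is joined to it by a path of length at most $r$ whose inner vertices all come after $v$. An \emph{$r$-fan} at $v$ is a family of paths of length at most $r$ from $v$ to earlier vertices, any two of which meet only in $v$. The \emph{admissibility} $\adm_r(H)$ is the minimum, over all orders, of the largest size of an $r$-fan.

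\begin{lem}\label{lem:col}
\begin{enumerate}[label=(\alph*)]
\item \cite[Corollary 1.3]{heuvel} If $H$ has no $\mathsf{K}_\ell$ minor, $\ell\ge4$, then in some order at most $\binom{\ell-1}{2}(2r+1)$ vertices are strongly $r$-reachable from each vertex.
\item \cite{grohe,bollobas} If $H$ contains no subdivision of $\mathsf{K}_\ell$, then $\adm_r(H)=O(r\ell^6)$.~$\blacksquare$
\end{enumerate}
\end{lem}
For (b), \cite[Theorem 3.1]{grohe} gives $\adm_r(H)=O(rd^3)$ when $d\ge1$ bounds the edge density of all topological minors of $H$, and \cite{bollobas} allows $d=O(\ell^2)$.

We also need Dvo\v{r}\'ak's greedy ordering \cite{dvorak}.

\begin{lem}\label{lem:greedy}
In polynomial time one can order the vertices of $H$ and find sets $\Psi(v)\not\ni v$, with $|\Psi(v)|\le r\adm_r(H)$, such that $\Psi(v)$ meets every path of length at most $r$ from $v$ to an earlier vertex.~$\blacksquare$
\end{lem}
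\textit{Proof:} Let $L$ be the set of vertices not yet placed. For each $v\in L$, use breadth-first search to build an inclusion-maximal family of paths in $H$, of length at most $r$, from $v$ to $L-v$ and meeting only in $v$. Choose the $v$ with the smallest family and place it last among $L$. Let $\Psi(v)$ consist of the other vertices on its paths. Maximality gives the required intersection property. For the vertex of $L$ that is last in an optimal order, any such family is an $r$-fan. So the chosen family has at most $\adm_r(H)$ paths.~$\square$

\section{Main Result}\label{sect:main}

We first describe how a smallest attack set is attached to a separator, which leads to Theorem~\ref{thm:half}. We then exploit the topology of $\G$ to obtain Theorem~\ref{thm:main}, and finish with the lower bounds of Theorem~\ref{thm:limits}.

\subsection{Conditions for Arbitrary Networks}

The tree in the next lemma is of the kind found by Lov\'asz \cite{lovasz} in bipartite graphs with positive surplus.

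\begin{lem}\label{lem:tree}
Let $A$ be a circuit with $|A|=k+1$. There is a closest set $Z$ with $|Z|=k$ and $A\subseteq\sh(Z)\setminus Z$. Moreover, the bipartite graph that joins each $c\in A$ to the vertices of $Z[c]$ has a spanning tree in which every vertex of $Z$ has degree two.~$\blacksquare$
\end{lem}
\textit{Proof:} By \eqref{eq:menger}, the smallest sets whose shadow contains $A$ have size $k$. Choose such a set $Z$ with the largest shadow. Suppose that $Z\subseteq\sh(K)$ and $|K|\le k$. By \ref{s1} and the choice of $Z$, we have $|K|=k$ and $\sh(K)=\sh(Z)$. Let $z\in Z$. Since $|Z|$ is minimum, $z\notin\sh(Z-z)$, so some path from $z$ to $Y$ avoids $Z-z$. Its vertices other than $z$ lie outside $\sh(Z)\supseteq K$. As $K$ meets this path, $z\in K$. Thus $K=Z$, and $Z$ is closest.

Fix $c\in A$ and take $k$ disjoint paths from $A-c$ to $Y$. Each contains exactly one vertex of $Z$, and together they cover $Z$. They define a perfect matching $\mathcal{M}_c$ between $A-c$ and $Z$ in the bipartite graph. No arc enters $c$, so $c$ lies on none of the paths, and $c\notin Z$.

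Fix a root $c_0\in A$. Direct the edges of $\mathcal{M}_{c_0}$ from $Z$ to $A$, and all other edges from $A$ to $Z$. For $c\ne c_0$, the symmetric difference of $\mathcal{M}_{c_0}$ and $\mathcal{M}_c$ contains a directed path from $c_0$ to $c$. The only edge entering $c$ is its edge in $\mathcal{M}_{c_0}$. Hence all vertices are reachable from $c_0$, and a spanning out-tree rooted at $c_0$ contains all of $\mathcal{M}_{c_0}$. In this tree each $z\in Z$ has one entering edge and one leaving edge.~$\square$

For $K\subseteq\V$, let $\I_K=(\I\cap\sh(K))-i$.

\begin{thm}[Graph-theoretic conditions]\label{thm:half}
Consider all sets $K\in\LL_{p-1}(F)$, where $F$ ranges over the subsets of $\I$ with $i\in F$ and $|F|\le\lceil p/2\rceil$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho(\I_K)<|K|$ for every such $K$, then $\delta_s(i)\ge p+1$.
\item If $\rho(\I_K)=|K|$ for some such $K$, then $\delta_s(i)\le|K|+1\le p$.
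\end{enumerate}
Exactly one of the two cases occurs, and $O(4^pP^{\lfloor(p-1)/2\rfloor})$ maximum-flow computations decide which.~$\blacksquare$
\end{thm}
\textit{Proof:} By \eqref{eq:menger}, $\rho(\I_K)\le|K|$, so the two cases are complementary.

For (ii), choose $S\subseteq\I_K$ with $\rho(S)=|S|=|K|$. Since $S+i\subseteq\sh(K)$, we have $\rho(S+i)\le|K|$. So $S+i$ is feasible.

For (i), suppose that $\delta_s(i)=k+1\le p$. Apply Lemma~\ref{lem:tree} to a smallest feasible set $A$. The spanning tree can be read as a tree on $A$ whose edges are the elements of $Z$. Colour its vertices properly with two colours. Each colour class meets every edge, and one of the classes has at most $\lfloor k/2\rfloor$ elements other than $i$. Let $F$ be that class together with $i$. Then $|F|\le\lceil p/2\rceil$ and $Z[F]=Z$, so $Z\in\LL_{p-1}(F)$ by Lemma~\ref{lem:list}. Finally, $A-i\subseteq\I_Z$ gives $\rho(\I_Z)=k=|Z|$, contrary to the hypothesis of (i).

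There are at most $P^{\lfloor(p-1)/2\rfloor}$ sets $F$, and each needs $O(4^p)$ flow computations.~$\square$

Theorem~\ref{thm:half} answers question~\ref{q1}. For instance, deciding whether $\delta_s(i)\le4$ takes $O(P)$ flow computations, whereas the conditions of \cite{gracy} examine $\Theta(P^3)$ sets.

\subsection{Networks That Exclude a Minor}

Fix $k\ge1$ and a set $E$ with $Y\subseteq E\subseteq\V$. We call $E[v]$ the \emph{label} of $v$. It is nonempty, and $v\in\sh(E[v])$ by \ref{s3}. A vertex is \emph{light} if its label has at most $k$ elements. Let $\Gamma$ be the undirected graph on $E$ in which two vertices are adjacent if both lie in the label of some light $c\in\I$.

The paths that give rise to different edges of $\Gamma$ may be long and may intersect, so $\Gamma$ need not be a minor of $\G$. It is nevertheless sparse.

\begin{prop}\label{prop:sparse}
For every system, $\adm_k(\Gamma)=O(k^3h^2)$. For reciprocal systems, also $\adm_k(\Gamma)=O(k^3(\tau+k)^6)$.~$\blacksquare$
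\end{prop}
\textit{Proof:} \textbf{General systems.} If $v\notin E$ and $v\to w$ is an arc, then $E[w]\subseteq E[v]$. In particular, $w$ is light if $v$ is. Take the light vertices together with the arcs that leave light vertices outside $E$. Forget directions, and contract every edge whose two ends have the same label. The resulting graph $H$ has no $\mathsf{K}_{h+1}$ minor, and each of its nodes has a well-defined label. For $z\in E$, let $H_z$ be the set of nodes whose label contains $z$. These sets have three properties.
\begin{enumerate}[label=(\alph*)]
\item Each node lies in at most $k$ of them.
\item If $zz'$ is an edge of $\Gamma$, then $H_z\cap H_{z'}\ne\emptyset$.
\item Any two nodes of $H_z$ are joined within $H_z$ by a walk of length at most $2k$.
\end{enumerate}
The first two hold by definition. For (c), let $v$ be light and $z\in E[v]$, and take a path from $v$ to $z$ that meets $E$ only in $z$. Along it the labels contain $z$ and decrease under inclusion, so they change at most $k-1$ times. After the contraction, this path becomes a walk of length at most $k-1$ within $H_z$ that ends at the node of $z$.

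Put $r=2k(k+1)$. By Lemma~\ref{lem:col}(a), $H$ has an order $\preceq$ in which at most $\sigma=O(h^2k^2)$ nodes are strongly $r$-reachable from each node. Let $\mu(z)$ be the first node of $H_z$. Order $E$ so that $\mu$ is nondecreasing, and consider a $k$-fan at a vertex $z$ of $\Gamma$.

Let $z=z_0,z_1,\dots,z_m$ be a path of the fan, so that $\mu(z_m)\preceq\mu(z)$. By (b) and (c), there is a walk of length at most $r$ from $\mu(z)$ to $\mu(z_m)$ that consists of consecutive pieces within $H_{z_0},\dots,H_{z_m}$. No node of the initial piece precedes $\mu(z)$. Let $w$ be the first node on the remaining pieces with $w\preceq\mu(z)$. Then $w\in H_{z_j}$ for some $j\ge1$. Also, $w$ is strongly $r$-reachable from $\mu(z)$: either $w=\mu(z)$, or the part of the walk between its last earlier visit to $\mu(z)$ and $w$ contains a suitable path.

Charge the fan path to $w$. Different paths of the fan have different vertices $z_j$, so by (a) each node is charged at most $k$ times. The fan therefore has at most $k\sigma$ paths.

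\textbf{Reciprocal systems.} Consider the connected components $O$ of the state graph on $X\setminus E$. By symmetry of the pattern, all states in $O$ have the same label $E[O]$, namely the set of vertices of $E$ entered by an arc from $O$. Each $c\in\I$ has exactly one out-neighbour. So if $|E[c]|\ge2$, this neighbour is a state outside $E$, and $E[c]=E[O]$ for some $O$.

Let $J$ be the bipartite graph between $E$ and the components with $|E[O]|\le k$, in which $O$ is adjacent to the vertices of $E[O]$. Every edge $zz'$ of $\Gamma$ corresponds to a path $z,O,z'$ in $J$. Put $\ell=\max\{\tau+1,k+2\}$. A subdivision of $\mathsf{K}_\ell$ in $J$ would have all its branch vertices in $E$, because components have degree at most $k$. Replacing each component on it by a path through that component would give a subdivision of $\mathsf{K}_\ell$ in the undirected graph underlying $\G$. This is impossible, so $\adm_{2k}(J)=O(k\ell^6)$ by Lemma~\ref{lem:col}(b).

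Restrict an optimal order of $J$ to $E$, and take a $k$-fan of $\alpha$ paths at $z$ in $\Gamma$. Each of them yields a path in $J$ with the same ends, of length at most $2k$, through at most $k$ components. A component $O$ serves at most $k$ of these paths, since the corresponding fan paths contain distinct vertices of $E[O]-z$. A greedy choice gives at least $\alpha/k^2$ paths that share no component, and these form a $2k$-fan in $J$. Hence $\alpha\le k^2\adm_{2k}(J)$.~$\square$

Apply Lemma~\ref{lem:greedy} to $\Gamma$ with $r=k$, and from now on use the order on $E$ that it produces. Let $\KK$ be the family of all subsets of sets $\{z_1,\dots,z_m\}\subseteq E$ with $m\le k$ and
\[
z_j\in\Psi(z_1)\cup\dots\cup\Psi(z_{j-1}),\qquad 2\le j\le m.
\]
By Proposition~\ref{prop:sparse},
\begin{equation}\label{eq:size}
|\KK|\le2^kn\bigl(1+k^2\adm_k(\Gamma)\bigr)^k=(k\eta)^{O(k)}n,
\end{equation}
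and $\KK$ can be listed in time $(k\eta)^{O(k)}n^{O(1)}$.

The separator of Lemma~\ref{lem:tree} need not belong to $\KK$, but it can be assembled from members of $\KK$. A \emph{triple} $(A,K,j)$ consists of a multiset $A$ of at most $k+1$ elements of $\I$, a set $K\in\KK$ and an integer $0\le j\le k$. Triples are \emph{derived} by the following rules, each of which applies only when its result is again a triple.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item\label{r1} Derive $(\emptyset,K,0)$, and derive $(\{c\},K,0)$ if $E[c]\subseteq K$.
\item\label{r2} From $(A,K,j)$ and $(A',K,j')$, derive $(A\uplus A',K,j+j')$, where $\uplus$ adds multiplicities.
\item\label{r3} From $(A,K,j)$, derive $(A,K',j+|K\setminus K'|)$ for any $K'\in\KK$.
\end{enumerate}
A triple $(A,\emptyset,k)$ is \emph{successful} if $A$ consists of $k+1$ distinct elements, $i\in A$, and $\rho(A-i)=k$.

\begin{prop}\label{prop:rules}
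\begin{enumerate}[label=(\roman*)]
\item If a successful triple $(A,\emptyset,k)$ is derivable, then $A$ is feasible.
\item Let $\delta_s(i)=k+1$, let $A$ be a smallest feasible set, and let $Z$ be given by Lemma~\ref{lem:tree}. If \eqref{eq:good} holds, then $(A,\emptyset,k)$ is successful and derivable.~$\blacksquare$
\end{enumerate}
\end{prop}
\textit{Proof:} (i) By induction over the rules, every derivable triple satisfies $|E[A]\setminus K|\le j$. Here this gives $|E[A]|\le k$. Since $A\subseteq\sh(E[A])$, we obtain $\rho(A)\le k=\rho(A-i)$.

(ii) The triple is successful because $A$ is a circuit. By \ref{s2}, a path from $c\in A$ stays in $\sh(Z)$ until it meets $Z$. So \eqref{eq:good} gives $E[c]=Z[c]$. Thus each $c\in A$ is light, and its label is a nonempty clique of $\Gamma$ contained in $Z$. By Lemma~\ref{lem:tree}, $Z$ induces a connected subgraph of $\Gamma$.

For $D\subseteq Z$, let $\bd D$ be the set of vertices of $Z\setminus D$ adjacent to $D$ in $\Gamma$, and let $A_D=\{c\in A:E[c]\cap D\ne\emptyset\}$. Call a nonempty $D$ a \emph{branch} if it induces a connected subgraph and every vertex of $\bd D$ precedes every vertex of $D$. We prove by induction on $|D|$ that, for every branch, $\bd D\in\KK$ and $(A_D,\bd D,|D|)$ is derivable. The case $D=Z$ is the assertion.

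Let $z$ be the first vertex of $D$, and put $K=\bd D+z$. We claim that $K\in\KK$. Let $Z_0$ be the smallest subset of $Z$ that contains $z$ and contains $\Psi(w)\cap Z$ for each $w\in Z_0$. Listing its at most $k$ elements in the order in which they are generated shows that $Z_0\in\KK$. Suppose that some $x\in\bd D$ is not in $Z_0$. Take a path in $\Gamma$ from $z$ to $x$ whose vertices other than $x$ lie in $D$, and let $w$ be its last vertex in $Z_0$. Then $w\in D$, so $x$ precedes $w$. The subpath from $w$ to $x$ has length less than $k$, and it therefore contains a vertex of $\Psi(w)$. That vertex lies in $Z$, hence in $Z_0$, and it comes after $w$ on the path. This contradiction shows that $K\subseteq Z_0$. So $K$ and all its subsets belong to $\KK$.

Let $D_1,\dots,D_m$ be the components of the subgraph induced by $D-z$, where possibly $m=0$. Since $\bd D_l\subseteq K$, each $D_l$ is a branch. The induction hypothesis and \ref{r3} derive $(A_{D_l},K,|D_l|)$. The label of any $c\in A_D$ is a clique that meets $D$. So it either meets exactly one $D_l$ or is contained in $K$. Rules \ref{r1} and \ref{r2} therefore derive $(A_D,K,|D|-1)$, and \ref{r3} then gives $(A_D,\bd D,|D|)$.~$\square$

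It remains to search the derivable triples without listing all of them.

\begin{thm}\label{thm:main}
Let $\eta$ be as in Definition~\ref{defn:eta}.
\begin{enumerate}[label=(\roman*)]
\item There is a randomized algorithm with running time
\[
(p\eta)^{O(p)}n^{O(1)}
\]
that returns either nothing or a feasible set of size at most $p$. If $\delta_s(i)\le p$, it returns a feasible set of size $\delta_s(i)$ with probability at least $1-e^{-n}$.
\item There is a deterministic algorithm with running time $f(p)\,\eta^{O(p)}n^{O(1)}$, for a computable $f$, that returns a feasible set of size $\delta_s(i)$ if $\delta_s(i)\le p$, and otherwise reports that $\delta_s(i)>p$.
\end{enumerate}
Neither algorithm needs to know $\eta$.~$\blacksquare$
\end{thm}
\textit{Proof:} Both algorithms try $k=1,\dots,p-1$ in turn, and stop when they have derived a successful triple. By Proposition~\ref{prop:rules}(i), the set returned in round $k$ is feasible and has size $k+1$. It therefore suffices to bound the time of each round and to show that the round with $k+1=\delta_s(i)$ succeeds. For that round, fix a smallest feasible set $A^*$, its separator $Z$ from Lemma~\ref{lem:tree}, and the set $Z^\circ$ from Lemma~\ref{lem:shadow}.

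\textbf{(i)} A round consists of independent trials. In a trial, put each vertex in $T$ independently with probability $1/(k+1)$, and compute $E=E(T,k)$, $\Gamma$ and $\KK$. By Lemma~\ref{lem:shadow}, \eqref{eq:good} holds with probability at least
\[
(k+1)^{-k}\Bigl(\frac{k}{k+1}\Bigr)^{k^2}\ge\bigl(e(k+1)\bigr)^{-k}.
\]

Let $\Theta$ be a $k\times M$ matrix of new variables, and consider the polynomial matrix
\begin{equation}\label{eq:matrix}
\Theta\bigl(C\adj(\zeta I-W)B_a+\det(\zeta I-W)D_a\bigr).
\end{equation}
Its entries have total degree at most $N+2\le n$. By Lemma~\ref{lem:known}(a), the determinant of the columns in a $k$-element set $S$ is a nonzero polynomial if and only if $\rho(S)=k$. Its degree is at most $n^2$. Substitute independent uniform integers from $\{1,\dots,2n^2\}$ for all variables. For $c\ne i$, let $g_c\in\mathbb{Q}^{k+1}$ be column $c$ followed by a zero. Let $g_i$ be the last unit vector. For a multiset $A$, define up to sign the exterior product $g(A)=\bigwedge_{c\in A}g_c$, with $g(\emptyset)=1$.

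If $|A|=k+1$ and $g(A)\ne0$, then $A$ has no repeated element, contains $i$, and satisfies $\rho(A-i)=k$. Conversely, $g(A^*)\ne0$ with probability at least $1/2$ by the Schwartz--Zippel lemma \cite{schwartz}.

Keep a table with one cell for each value of $(K,j,|A|)$. Apply the rules to the stored triples. Store a resulting triple only if its vector $g(A)$ lies outside the span of the vectors already in its cell, and stop when nothing more can be stored. Each cell holds at most $2^{k+1}$ triples. All stored vectors consist of minors of one integer matrix whose entries have polynomially many bits. So exact arithmetic completes the table in time polynomial in $|\KK|$, $2^k$ and $n$.

At the end, the vector of every derivable triple lies in the span of its cell. This follows by induction on the derivation. Rule \ref{r1} has no premise, \ref{r3} leaves the vector unchanged, and \ref{r2} is bilinear in the two vectors up to sign. Moreover, the cell of a result does not change when a premise is replaced by another triple from the same cell.

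Suppose that \eqref{eq:good} holds and $g(A^*)\ne0$. By Proposition~\ref{prop:rules}(ii), the cell $(\emptyset,k,k+1)$ is then nonempty, and any triple stored there is successful. A trial thus succeeds with probability at least $\frac12(e(k+1))^{-k}$. With $\lceil2n(e(k+1))^k\rceil$ trials, the round fails with probability at most $e^{-n}$. The time bound follows from \eqref{eq:size}, which holds for every $T$.

\textbf{(ii)} For $c\in\I-i$, let $\LL(c)$ be the list $\LL_k(\{c\})$ with the set $\{c\}$ added. Let $\Omega$ be the union of $Z$, $Z^\circ$ and all members of the lists $\LL(c)$ with $c\in A^*-i$. Then $|\Omega|\le q:=2k+k^2+k^24^k$. By \cite{naor}, one can construct in time $2^{O(q)}n^{O(1)}$ a family of colourings $\chi:\V\to\{1,\dots,q\}$ such that each set of at most $q$ vertices is coloured injectively by one of them. Try every $\chi$ in the family, and every union $T$ of its colour classes. For one of these choices, $\chi$ is injective on $\Omega$ and $T=\chi^{-1}(\chi(Z))$, so that \eqref{eq:good} holds.

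The \emph{type} of $c\ne i$ is the family $\{\chi(K):K\in\LL(c)\}$, and $i$ has a type of its own. A multiset $S$ of $k$ elements of $\I-i$ \emph{passes} if the following holds for every submultiset $S'$: however one selects a colour set from the type of each element of $S'$, the selected sets contain at least $|S'|$ colours in total. This depends only on the multiset of types.

Suppose that $S$ passes. It has no repeated element $c$, since $\{\chi(c)\}$ could be selected twice. If $\rho(S)<k$, then $S$ contains a circuit $S'$. Lemma~\ref{lem:tree} gives a closest set $Z'$ of size $|S'|-1$ for it, and $Z'[c]\in\LL(c)$ for all $c\in S'$ by Lemma~\ref{lem:list}. These sets have fewer than $|S'|$ colours in total, a contradiction. Hence $\rho(S)=k$.

Conversely, $A^*-i$ passes when $\chi$ is injective on $\Omega$. Indeed, let $S'\subseteq A^*-i$ and select $K_c\in\LL(c)$ for each $c\in S'$. The shadow of $\bigcup_cK_c$ contains $S'$. By \eqref{eq:menger}, this union has at least $\rho(S')=|S'|$ vertices, and their colours are distinct.

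Now apply the rules as before, but store one triple for each $K$, $j$ and multiset of types. By induction on derivations, every derivable triple agrees in these three data with a stored one. Accept a stored triple $(A,\emptyset,k)$ if $A$ consists of one copy of $i$ and a multiset that passes. Every accepted triple is successful. For the choice of $\chi$ and $T$ identified above, Proposition~\ref{prop:rules}(ii) shows that some triple is accepted. There are at most $2^{2^q}+1$ types, so \eqref{eq:size} gives the time bound.~$\square$

Theorem~\ref{thm:main} answers question~\ref{q2}. The randomized bound is $p^{O(p)}n^{O(1)}$ for every directed planar network, and $(p\Delta)^{O(p)}n^{O(1)}$ for reciprocal systems whose graph has maximum degree $\Delta$. Protected sensors and non-dedicated sensors are allowed in both cases.

\begin{rem}
No bound $p$ has to be supplied. One first tests whether $\delta_s(i)=\infty$, and otherwise increases $k$ until a set is returned. The time bounds then hold with $p=\delta_s(i)$, in case (i) with probability at least $1-e^{-n}$.~$\blacksquare$
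\end{rem}

\subsection{Calculating the Generic Security Index}

Algorithm~\ref{alg} summarizes the randomized procedure. It never underestimates the index. When a lower bound on $\delta_s(i)$ must hold with certainty, Theorem~\ref{thm:half} or Theorem~\ref{thm:main}(ii) should be used.

\begin{algorithm}[h]
\caption{Calculating $\delta_s(i)$ up to a bound $p$.}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\G$, $i\in\I$, $p$
\For{$k=1,\dots,p-1$}
\For{each of $\lceil2n(e(k+1))^k\rceil$ trials}
\State Sample $T$ and compute $E(T,k)$.
\State Build $\Gamma$, the sets $\Psi(z)$ and the family $\KK$.
\State Evaluate \eqref{eq:matrix} at a random point.
\State Fill the table using \ref{r1}--\ref{r3}.
\If{cell $(\emptyset,k,k+1)$ holds a triple}
\State \Return $k+1$ and the set $A$ of that triple
\EndIf
\EndFor
\EndFor
\State \Return ``no feasible set found''
\end{algorithmic}
\end{algorithm}

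\subsection{Necessity of the Structural Restrictions}

In this subsection each actuator acts on one state and each sensor measures one state. The \emph{state graph} is the undirected graph on $X$ defined by the pattern of $W$. A class of graphs is \emph{closed under topological minors} if it contains $H$ whenever one of its members contains a subdivision of $H$.

We use Partitioned Subgraph Isomorphism. Its input is a pattern graph with $b$ edges and a host graph whose vertices are partitioned into classes, one for each pattern vertex. The task is to select one vertex from each class so that every pattern edge becomes a host edge. The problem contains Multicoloured Clique, so it is W[1]-hard in $b$. Marx \cite{marx10} proved that it has no algorithm with running time $f(b)n^{o(b/\log b)}$ unless ETH fails. The reductions below are variants of the known ones for transversal matroids \cite{mccormick,gaspers}.

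\begin{thm}\label{thm:limits}
Consider the problem of deciding whether $\delta_s(i)\le p$ for systems with dedicated actuators and sensors. Let $\mathfrak{C}$ be a class of graphs closed under topological minors.
\begin{enumerate}[label=(\roman*)]
\item For state graphs in $\mathfrak{C}$, the problem is FPT in $p$ if the graphs in $\mathfrak{C}$ exclude some fixed minor, and W[1]-hard otherwise.
\item For reciprocal systems with state graphs in $\mathfrak{C}$, it is FPT in $p$ if $\mathfrak{C}$ is not the class of all graphs, and W[1]-hard otherwise.
\item Unless ETH fails, no deterministic algorithm solves the problem for all state graphs in time $f(p)\eta^{o(p/\log p)}n^{O(1)}$.
\item With $p$ part of the input, the problem is NP-hard for reciprocal systems with $h\le5$.~$\blacksquare$
\end{enumerate}
\end{thm}
\textit{Proof:} The graph $\G$ arises from the state graph by attaching pendant vertices, which creates no $\mathsf{K}_\ell$ minor or subdivision with $\ell\ge3$. A class $\mathfrak{C}$ that omits some graph omits some $\mathsf{K}_\ell$, so its members contain no subdivision of $\mathsf{K}_\ell$. The positive statements thus follow from Theorem~\ref{thm:main}(ii).

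For the negative ones, take a bipartite graph without isolated vertices, with left side $\I$ and right side $\mathcal{R}$. Write $\nb(\cdot)$ for its neighbourhoods. We realize it in two ways, with all sensors protected.

\emph{Reciprocal realization.} Use the bipartite graph as the state graph, with both directions on each edge. Actuate each left vertex and measure each right vertex.

\emph{Realization of degree three.} Replace each vertex by a directed path that has one state for each incident edge. Replace each edge by an arc between its two states, directed from left to right. Actuate the first state of each left path, and measure the last state of each right path.

In both systems, disjoint paths from $S\subseteq\I$ to $Y$ first enter the right side at distinct neighbours of their starting points, and every matching gives disjoint paths. So $\rho(S)$ is the largest size of a matching from $S$ into $\mathcal{R}$. It follows that $\delta_s(i)-1$ is the least size of a set $Z$ such that
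\begin{equation}\label{eq:hall}
\begin{gathered}
\nb(i)\subseteq Z\subseteq\mathcal{R},\ \text{and}\\
Z\text{ can be matched into }\{c\ne i:\nb(c)\subseteq Z\}.
\end{gathered}
\end{equation}
Indeed, the partners of such a $Z$ form a feasible set together with $i$. Conversely, a smallest feasible set $A$ is a circuit. Hall's theorem gives $|\nb(A)|=|A|-1$, and $A-i$ is matched onto $Z=\nb(A)$.

Now take an instance of Partitioned Subgraph Isomorphism whose pattern has $b$ edges and $m\le2b$ vertices, none isolated. Let $\mathcal{R}$ consist of the pattern edges and the host vertices. The left side has three kinds of vertices:
\begin{itemize}
\item the vertex $i$, adjacent to all pattern edges;
\item for each host edge $uv$ whose classes form a pattern edge $e$, a vertex adjacent to $e$, $u$ and $v$;
\item for each host vertex $u$, a vertex adjacent only to $u$.
\end{itemize}
A set $Z$ satisfies \eqref{eq:hall} exactly when it contains every pattern edge $e$ and, for each $e$, both ends of some host edge that represents $e$. Such a set meets every class. So it can have size at most $m+b$ if and only if the instance has a solution. Set $p=m+b+1\le3b+1$.

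The reciprocal realization proves the hardness in (ii). It also proves (iii), since $\eta\le n$. If $\mathfrak{C}$ excludes no minor, then it contains every graph of maximum degree at most three, because a minor of maximum degree at most three is a topological minor \cite{diestel}. The second realization then proves the hardness in (i).

For (iv), we reduce from Vertex Cover in a planar graph $J$, which is NP-hard \cite{garey}. Let $\mathcal{R}$ consist of the vertices and edges of $J$, and let $i$ be adjacent to all edges. For each edge $e$ and each end $u$ of $e$, add a left vertex adjacent to $e$ and $u$. For each vertex $u$, add a left vertex adjacent only to $u$. The sets that satisfy \eqref{eq:hall} are exactly those consisting of all edges and a vertex cover of $J$. Deleting $i$ leaves a subdivision of $J$ with pendant vertices, which is planar. The reciprocal realization therefore has no $\mathsf{K}_6$ minor.~$\square$

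Theorem~\ref{thm:limits} answers question~\ref{q3}. In particular, the directions of the arcs matter. On state graphs of maximum degree three, the problem is FPT for reciprocal systems and W[1]-hard for general ones.

\section{Conclusion}\label{sect:conclusion}
We strengthened the linking conditions for the generic actuator security index so that only sets of about half the size have to be examined. We then showed that the index is fixed-parameter tractable on directed networks that exclude a minor, and on reciprocal systems that exclude a topological minor. For dedicated actuators and sensors, no other class of state graphs closed under topological minors is tractable unless $\mathrm{FPT}=\mathrm{W}[1]$.

Two questions remain open. The function $f$ in our deterministic bound is very large, and we do not know whether the time $(p\eta)^{O(p)}n^{O(1)}$ can be achieved without randomness. We also do not know whether the index of a planar network can be computed in polynomial time, since the NP-hardness proof uses one vertex outside a planar state graph.

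\end{document}
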